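\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\exampleend}{\hfill$\triangle$}

\title{\LARGE \bf A Shannon--Hartley Law for the Control Energy of Networks\\ with Prescribed Functional Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable linear stochastic networks with a given steady-state covariance (functional connectivity) differ only by a skew-symmetric matrix $S$. We determine how far $S$ can reduce the worst-case energy needed to control $n$ nodes with $m$ inputs. We first prove a lower bound that holds for every network. We then show that it is asymptotically attained when the data are well conditioned, $n/m$ is large, and $S$ may be large and dense. In this regime, the least energy available with an $S$ of given size is obtained by equating the total decay rate of the network with the capacity of a band-limited Gaussian channel. For $1\ll L\ll n/m$ we also find, with its sharp constant, the least entropy production that brings the energy within a factor $e^L$ of its floor. It has order $n^3/(mL)^2$.
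\end{abstract}

\section{Introduction}

Resting-state brain activity is often described by a linear system driven by noise. The state matrix $A$ of the system is called Effective Connectivity (EC), and its steady-state covariance $\Sigma$ stands for the Functional Connectivity (FC). Many ECs produce the same FC. Casti et al.~\cite{casti} parametrize them by a skew-symmetric matrix $S$ and relate the size of $S$ to stability, excitability, and frequency content. Their aim is to express the information that EC carries beyond FC through macroscopic properties of the network, and they leave the effect of $S$ on controllability as an open question.

This question links two active topics. The first is the control of the brain from a few regions \cite{gu}, whose feasibility is disputed because the required energy can be enormous \cite{tu}. The second is the time irreversibility of brain activity, measured by entropy production \cite{lynn,gilson}, which vanishes exactly when $S=0$. It is therefore natural to ask how much controllability a given amount of irreversibility can buy when the FC is held fixed.

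\noindent\textbf{Contribution.} Let $R=-\tr(A)$ be the total decay rate, which does not depend on $S$. Let $B$ be the input matrix, and measure the size of $S$ by the spectral radius of $S\Sigma^{-1}$.

(i) We bound the worst-case control energy from below, frequency by frequency, with no assumption on the network (Theorem~\ref{thm:bound}).

(ii) For well-conditioned data and $1\ll L\ll n/m$, we determine the slowest oscillation frequencies and the least entropy production that are compatible with an energy $e^L$ times its floor. A single $S$ attains all these limits asymptotically (Theorem~\ref{thm:entropy}).

(iii) For well-conditioned data, $n/m$ large, and $\Omega$ large compared with the relaxation rates, the least energy $E$ over all $S$ of size at most $\Omega$ satisfies
\begin{equation*}
R=(1+o(1))\,\frac{\Omega}{2\pi}\log\det\Big(I+\frac{\pi E}{\Omega}B^\top\Sigma^{-1}B\Big)
\end{equation*}
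(Theorem~\ref{thm:shannon}). The right-hand side is the Shannon--Hartley formula. The estimate is uniform from energies exponential in $n/m$ down to the floor.

\noindent\textbf{Related work.} Control energy is known to grow exponentially for broad classes of networks with few inputs \cite{pzb,yan,olshevsky,exponents}. The bounds in \cite{pzb,olshevsky} use clustering of the eigenvalues and deteriorate with the conditioning of the eigenvectors. Estimates of Gramian eigenvalues by rational approximation \cite{baker,beckermann} also cover non-normal matrices through their numerical range, and they give exponential lower bounds in our setting. The benefit of weakly damped oscillations is observed in \cite{lindmark}, and optimal actuators for undamped skew-symmetric dynamics are studied in \cite{trelat}. The matrix $S$ has been optimized for the stability margin in \cite{hwang,lnp}. To our knowledge, neither the optimal control energy at fixed covariance nor its cost in entropy production has been determined before.

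Our proofs borrow three ideas. The connection between Bode's integral and channel capacity comes from the stabilization of unstable plants over noisy channels \cite{elia,braslavsky}. The use of Blaschke products for diagonal single-input systems is classical, see \cite{jacob}. Arranging eigenvalues with bounded partial sums in a Fourier basis is a device of \cite{dykema}.

\noindent\textbf{Notation.} We write $\imath$ for the imaginary unit, $X^*$ for the conjugate transpose, $\|X\|$ for the 2-norm, $\cond(X)=\|X\|\|X^{-1}\|$, and $[X,Y]=XY-YX$. Scalars added to matrices are multiples of $I$. Constants in $O(\cdot)$ and $\asymp$ depend only on the parameter $\kappa$ introduced below, and those in $O_\eta(\cdot)$ also depend on $\eta$. For matrices, these symbols refer to the norm. Interlacing and the inequalities of Weyl and Ky Fan can be found in \cite{horn}.

\section{Preliminaries}

Consider the system
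\begin{equation}\label{eq:model}
\dot x(t)=Ax(t)+Bu(t)+w(t),
\end{equation}
where $B\in\real^{n\times m}$ has rank $m$ and $w$ is white noise with covariance $\Sigma_w\succ0$. By \cite[Thm.~1]{casti}, the Hurwitz stable matrices for which the uncontrolled system has steady-state covariance $\Sigma\succ0$ are exactly
\begin{equation*}
A=\Big(-\frac12\Sigma_w+S\Big)\Sigma^{-1},\qquad S=-S^\top.
\end{equation*}
The data $\Sigma$, $\Sigma_w$, $B$ are given, and $S$ is free.

Let $W$ be the controllability Gramian, that is,
\begin{equation}\label{eq:gram}
AW+WA^\top+BB^\top=0.
\end{equation}
The least energy $\int_{-\infty}^0\|u\|^2\dd t$ that steers the mean state from rest to $x$ is $x^\top W^{-1}x$. We take as targets the states within one standard deviation of rest, and define
\begin{equation*}
\En(S):=\max\{x^\top W^{-1}x\,:\,x^\top\Sigma^{-1}x\le1\},
\end{equation*}
with $\En(S)=\infty$ if $W$ is singular. The ratio of $\En(S)$ to the usual metric $1/\lambda_{\min}(W)$ lies between the extreme eigenvalues of $\Sigma$.

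Set $G:=B^\top\Sigma^{-1}B$ and
\begin{equation*}
D:=\tfrac12\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\qquad K:=\Sigma^{-1/2}S\Sigma^{-1/2}.
\end{equation*}
From now on we use the coordinates $\Sigma^{-1/2}x$, followed by an orthogonal change of basis, so that
\begin{equation*}
A=-D+K,\quad B=\begin{bmatrix}G^{1/2}\\0\end{bmatrix},\quad \En(S)=\|W^{-1}\|.
\end{equation*}
Choosing $S$ amounts to choosing a real skew-symmetric $K$. Block indices $1,2$ refer to the range of $B$ and its orthogonal complement.

The eigenvalues $d_1\le\dots\le d_n$ of $D$ are the relaxation rates at $S=0$. Let $R_k:=d_1+\dots+d_k$ and $R:=R_n=-\tr(A)$. The trace of \eqref{eq:gram} gives $2\tr(DW)=\tr(G)$, so every $S$ obeys the floor
\begin{equation*}
\En(S)\ge E_\infty:=2R/\tr(G).
\end{equation*}

Let $u_j$ be orthonormal eigenvectors of $K$, with eigenvalues $\pm\imath\omega_j$, where $0\le\omega_1\le\dots\le\omega_n$. We call the $\omega_j$ the frequencies of $S$, and $\omega_n=\|K\|$ its size. The entropy production rate of the uncontrolled system is \cite{gilson}
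\begin{equation*}
\ep(S)=2\,\tr(S^\top\Sigma_w^{-1}S\Sigma^{-1})=\tr(K^\top D^{-1}K).
\end{equation*}

For $a,E>0$ define
\begin{equation*}
C(a,E):=\frac{a}{2\pi}\log\det\Big(I+\frac{\pi E}{a}G\Big).
\end{equation*}
This is the capacity of $m$ parallel Gaussian channels with bandwidth $a/2\pi$, power $E/2$ each, unit noise density, and power gains equal to the eigenvalues of $G$. The function $C$ is increasing in both arguments and homogeneous of degree one, and $C(a,E)/a$ decreases in $a$. By concavity of the logarithm,
\begin{equation}\label{eq:Cjensen}
C(a,E)\le\frac{ma}{2\pi}\log\Big(1+\frac{2\pi R}{ma}\,\frac{E}{E_\infty}\Big).
\end{equation}

We call the data $\kappa$-conditioned if $d_n\le\kappa d_1$ and $\cond(G)\le\kappa$. If $\Sigma_w=\sigma^2I$ and the inputs act on $m$ distinct nodes with equal gains, this holds with $\kappa=\cond(\Sigma)$, whichever nodes are chosen. All our statements are invariant under scaling of time and of $B$. In proofs with $\kappa$-conditioned data we therefore take $d_n=\|G\|=1$ and put $q:=n/m$, so that $R\asymp n$ and $E_\infty\asymp q$.

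\section{Bounding the energy of systems with prescribed $\Sigma$}

The function $C$ already appears in a simple network.

\begin{example}{\em\bfseries(Ring)}\label{ex:ring}
Index the coordinates by $l=0,\dots,n-1$, and let $D=\gamma I$ and $B=\sqrt g\,e_0$. For $\xi=-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2$, let $K$ have the eigenvalue $2\imath\Omega\xi/n$ with eigenvector
$$f_\xi=n^{-1/2}\big(e^{-2\pi\imath\xi l/n}\big)_l .$$
Then $K$ is real and skew-symmetric, and $\|K\|\le\Omega$. The matrix $e^{\pi K/\Omega}$ shifts the coordinates cyclically, up to one sign.

For $y\in\real^n$, the function $|y^\top e^{Kt}e_0|^2$ has period $T=\pi n/\Omega$. By Parseval's identity, its integral over a period is $\pi\|y\|^2/\Omega$. Hence
$$y^\top Wy=g\int_0^T\frac{e^{-2\gamma t}}{1-e^{-2\gamma T}}\,|y^\top e^{Kt}e_0|^2\dd t$$
yields
\begin{equation}\label{eq:ring}
cI\preceq W\preceq e^{2\gamma T}cI,\qquad c:=\frac{\pi g}{\Omega(e^{2\gamma T}-1)}.
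\end{equation}
In particular, $C(\Omega,\En(S))\le n\gamma=R$.\exampleend
\end{example}

The next result shows that, for large $\Omega$, no network does substantially better. Define
\begin{equation*}
N(a):=\sum_{j:\,\omega_j\le a}u_j^*Du_j.
\end{equation*}
When $K$ has simple eigenvalues, the numbers $u_j^*Du_j$ are the limiting decay rates found in \cite[Thm.~2]{casti}. Thus $N(a)$ is the part of $R$ carried by the frequencies up to $a$.

\begin{theorem}{\em\bfseries(Capacity bound)}\label{thm:bound}
For arbitrary data, every $S$ with $\En(S)<\infty$, every $a\ge0$, and every $\eta\in(0,1)$,
\begin{equation}\label{eq:bound}
(1-\eta)^3N(a)\le C\big(a+d_n/\eta^2,\;\En(S)\big).
\end{equation}
\end{theorem}\smallskip
\begin{proof}
Put $Q:=W^{-1}$, $E:=\En(S)$, $d:=d_n$, and
$$X(s):=(s-A)^{-1}B,\qquad\Theta(s):=I-B^\top QX(s).$$
From \eqref{eq:gram},
\begin{equation}\label{eq:riccati}
QA+A^\top Q+QBB^\top Q=0.
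\end{equation}
So $A+BB^\top Q$ is similar to $-A^\top$, and
\begin{equation}\label{eq:det}
\det\Theta(s)=\det(s+A^\top)/\det(s-A).
\end{equation}
Substituting $B=(s-A)X$ in the cross terms of $\Theta^*\Theta$ and using \eqref{eq:riccati}, we get
$$\Theta^*\Theta=I-2\re[s]\,X^*QX.$$
Let $\chi:=d/\eta$, $a':=a+d/\eta^2$, and $s=-\chi+\imath\omega$. We estimate
$$\mathcal I:=\int_{-a'}^{a'}\log|\det\Theta(s)|^2\dd\omega$$
from both sides.

The symmetric part of $\chi+A$ is at least $\chi-d$, so $\|e^{-(\chi+A)t}\|\le e^{-(\chi-d)t}$. Plancherel's theorem gives $\int_\real X^*X\dd\omega\preceq\pi G/(\chi-d)$. Since $Q\preceq EI$, Jensen's inequality for $\log\det$ gives
\begin{equation}\label{eq:Iup}
\mathcal I\le2a'\log\det\Big(I+\frac{\pi EG}{(1-\eta)a'}\Big)\le\frac{4\pi\,C(a',E)}{1-\eta}.
\end{equation}

For the other side, define the Hermitian matrix $H$ by $\imath H=K-\imath\omega$, and put $P_t:=\chi+tD$. By \eqref{eq:det},
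\begin{align*}
\log|\det\Theta|&=\log\frac{|\det(P_1+\imath H)|}{|\det(P_{-1}+\imath H)|}\\
&=\int_{-1}^1\re\,\tr\big[D(P_t+\imath H)^{-1}\big]\dd t.
\end{align*}
The Hermitian part of $(P_t+\imath H)^{-1}$ is $(P_t+HP_t^{-1}H)^{-1}$. As $\chi-d\preceq P_t\preceq\chi+d$, it is at least
$$\Big(\chi+d+\frac{H^2}{\chi-d}\Big)^{-1}\succeq(1-\eta)\,\chi\,(\chi^2+H^2)^{-1}.$$
Consequently,
$$\log|\det\Theta|^2\ge4(1-\eta)\sum_j\frac{\chi\,u_j^*Du_j}{\chi^2+(\omega\mp\omega_j)^2}.$$
If $\omega_j\le a$, the integral of $\chi/(\chi^2+(\omega\mp\omega_j)^2)$ over $[-a',a']$ is at least $2\arctan(1/\eta)\ge\pi(1-\eta)$. Hence $\mathcal I\ge4\pi(1-\eta)^2N(a)$. Together with \eqref{eq:Iup}, this proves \eqref{eq:bound}.
\end{proof}

The integral $\mathcal I$ is a band-limited Bode integral. Over the whole line it equals $4\pi R$, whatever $S$ is, and at each frequency the integrand is limited by the control energy. A low energy thus forces $S$ to spread $R$ over a wide band.

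\section{Entropy production and controllability of \eqref{eq:model}}

Suppose that we ask for an energy of at most $e^LE_\infty$. By \eqref{eq:Cjensen} and \eqref{eq:bound}, the frequencies up to $a$ can then carry a decay rate of about $mLa/2\pi$. If the band is filled starting from the slowest directions of $D$, the resulting frequencies and entropy production are
\begin{equation}\label{eq:targets}
\bar\omega_k:=\frac{2\pi R_k}{mL},\qquad
\bar e:=\sum_{k=1}^n\frac{\bar\omega_k^2}{d_k}.
\end{equation}
Both turn out to be optimal.

\begin{theorem}{\em\bfseries(Least frequencies and entropy production)}\label{thm:entropy}
For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is $M$ such that the following hold for all $\kappa$-conditioned data and all $L$ with $M\le L\le n/(Mm)$.
\begin{enumerate}
\item Every $S$ with $\En(S)\le e^LE_\infty$ satisfies $\ep(S)\ge(1-\varepsilon)\bar e$ and $\omega_k\ge\bar\omega_k-\varepsilon\bar\omega_n$ for all $k$.
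\item Some $S$ with $\En(S)\le e^LE_\infty$ satisfies $\ep(S)\le(1+\varepsilon)\bar e$ and $\omega_k\le\bar\omega_k+\varepsilon\bar\omega_n$ for all $k$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
Put $\alpha:=\bar\omega_n$, so that $\alpha L\asymp q$ and $\bar e\asymp n\alpha^2$. We fix a small $\eta$ depending on $\varepsilon,\kappa$, and then take $M$ large. This makes $L$, $\alpha$, and $q$ as large as needed in terms of $\eta$.

\emph{Point 1).} For $a\ge\eta\alpha$, inequality \eqref{eq:Cjensen} gives
$$C(a,e^LE_\infty)\le\frac{ma}{2\pi}\log\Big(1+\frac{Le^L}\eta\Big)\le(1+\eta)\frac{mLa}{2\pi}.$$
We may assume $\eta^{-2}\le\eta\alpha$. Then Theorem~\ref{thm:bound} and $N(a)\le R$ imply
\begin{equation}\label{eq:aN}
a\ge\frac{2\pi N(a)}{mL}-5\eta\alpha\qquad\text{for all }a\ge0.
\end{equation}
By Ky Fan's inequality $N(\omega_k)\ge R_k$, so $\omega_k\ge a_k:=\max\{0,\bar\omega_k-5\eta\alpha\}$.

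Let $\theta_l(a)\in[0,1]$ be the squared norm of the projection of the $l$-th unit eigenvector of $D$ on the span of $\{u_j:\omega_j\le a\}$. Then $N(a)=\sum_l\theta_l(a)d_l$ and
$$\ep(S)=\int_0^\infty2a\sum_l\frac{1-\theta_l(a)}{d_l}\dd a.$$
If $a<a_k$, then $N(a)<R_k$ by \eqref{eq:aN}. Each product $(\theta_l-\mathbf 1_{l\le k})(1/d_l-d_l/d_k^2)$ is nonpositive, so
$$\sum_l\frac{\theta_l(a)-\mathbf 1_{l\le k}}{d_l}\le\frac{N(a)-R_k}{d_k^2}<0.$$
Thus $\sum_l(1-\theta_l(a))/d_l\ge\sum_{l>k}1/d_l$ whenever $a<a_k$. Integrating in $a$, and using $\bar\omega_l-\bar\omega_{l-1}=O(\alpha/n)$, we obtain
$$\ep(S)\ge\sum_{l\ge2}a_{l-1}^2/d_l=\bar e-O(\eta n\alpha^2).$$

\emph{Point 2), Step 1: construction.} Choose a basis in which $D_{22}$ is diagonal, with entries $d_1'\le\dots\le d_{n-m}'$. By interlacing, $d_k\le d'_k\le d_{k+m}$. Split the indices $k$ into $m$ channels according to their residue modulo $m$. Channel $i$ will be driven by the $i$-th coordinate of $x_1$.

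Fix a channel. If it has an odd number of indices, leave the first one single. Group the others into consecutive pairs $j=1,\dots,J$. Let $\delta_j\le\delta_j'$ be the two entries of $D_{22}$ in pair $j$, and set
$$\gamma_j:=\frac{\delta_j+\delta_j'}2,\qquad t_j:=\frac{4\pi}L(\gamma_1+\dots+\gamma_j),$$
with $t_0:=0$. Suppose that pair $j$ contains the index $k$. Monotonicity and interlacing give $2m(\gamma_1+\dots+\gamma_j)=R_k+O(m)$. Hence $t_j=\bar\omega_k+O(1)$, and $t_J=\alpha+O(1)$.

The numbers $t_j$ are almost the desired frequencies. We thin them near the edge of the band and insert a few gaps. Let $\rho$ be the continuous even function that equals $1$ on $[0,(1-\eta)t_J]$, vanishes beyond $(1+\eta)t_J$, and is affine in between. Let $\Psi:[0,t_J]\to[0,(1+\eta)t_J]$ be the inverse of $\xi\mapsto\int_0^\xi\rho$. Then $\Psi(t)-t$ is nondecreasing and lies in $[0,\eta t_J]$. Define $\xi_0:=0$ and
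$$\xi_j:=\Psi(t_j)+\frac{\ell_j}\eta,\qquad
\ell_j:=1+\Big\lfloor\frac{\log(\kappa\gamma_j)}{\log(1+\eta)}\Big\rfloor .$$
The integers $\ell_j\ge1$ are nondecreasing and $O_\eta(1)$. Therefore
\begin{equation}\label{eq:spacing}
\xi_j-\xi_{j-1}\ge4\pi\gamma_j/L,\qquad\xi_j\ge1/\eta,
\end{equation}
and two frequencies with different $\ell_j$ are at least $1/\eta$ apart.

Let $K_{22}$ be block diagonal. Its block is $0$ on a single index and
$$\begin{bmatrix}0&\zeta_j\\-\zeta_j&0\end{bmatrix},\qquad\zeta_j^2:=\xi_j^2+\frac{(\delta_j'-\delta_j)^2}4,$$
on pair $j$. The corresponding block of $A_{22}=-D_{22}+K_{22}$ has the eigenvalues $-\gamma_j\pm\imath\xi_j$. Since $\zeta_j\ge1/\eta$, its eigenvectors are within $O(\eta)$ of $(1,\pm\imath)^\top/\sqrt2$.

Let $V\in\real^{(n-m)\times m}$ have its $i$-th column supported on channel $i$. Both entries on pair $j$ are $v_j:=\eta\sqrt{\alpha(t_j-t_{j-1})}$, and the entry on a single index is $\eta\sqrt{\alpha/L}$. Then $v_j\asymp\eta\sqrt{\alpha/L}$ and $\|V\|=O(\eta\alpha)$. Finally, put
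$$K:=\begin{bmatrix}0&-(V+D_{21})^\top\\V+D_{21}&K_{22}\end{bmatrix}.$$

\emph{Step 2: frequencies and entropy production.} The matrix $K$ is within $O(\eta\alpha)$ of $0\oplus K_{22}$. Moreover, $K_{22}K_{22}^\top$ is diagonal, with $k$-th entry at most $(\bar\omega_k+O(\eta\alpha))^2$. By Weyl's inequality,
$$\omega_k\le\bar\omega_k+O(\eta\alpha)\qquad\text{for all }k.$$
The difference $(D^{-1})_{22}-D_{22}^{-1}$ has rank at most $m\le\eta n$ and norm $O(1)$. Since $d_k'\ge d_k$, we get
\begin{align*}
\ep(S)&=\tr(D_{22}^{-1}K_{22}K_{22}^\top)+O(\eta n\alpha^2)\\
&\le(1+O(\eta))\,\bar e.
\end{align*}

\emph{Step 3: decoupling the channels.} Introduce a new input $r$ by
$$G^{1/2}u=r-\alpha x_1+D_{11}x_1+V^\top x_2+2D_{12}x_2.$$
The noise-free dynamics become
\begin{equation}\label{eq:cascade}
\dot x_1=-\alpha x_1+r,\qquad\dot x_2=A_{22}x_2+Vx_1,
\end{equation}
which is a direct sum of $m$ single-input systems. We claim that, starting from rest, $\|u\|_2\le O_\eta(1)\|r\|_2$, where $\|\cdot\|_2$ is the norm of $L^2(-\infty,0)$.

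We have $\|x_1\|_2\le\|r\|_2/\alpha$ and $\|x_2\|_2\le\kappa\|V\|\|x_1\|_2=O(\|r\|_2)$. So it suffices to show that the diagonal matrix $V^\top(\imath\omega-A_{22})^{-1}V$ is $O_\eta(\alpha)$, uniformly in $\omega$. Inverting the $2\times2$ blocks shows that each diagonal entry is
\begin{equation}\label{eq:mu}
\eta^2\alpha\sum_{j=1}^J\sum_\pm\frac{t_j-t_{j-1}}{\gamma_j+\imath(\omega\mp\xi_j)}+O(\alpha),
\end{equation}
where the last term accounts for a single index.

Let $\phi(\xi):=1/(1+\imath(\omega-\xi))$. The denominator in \eqref{eq:mu} has modulus at least $1/\kappa$ and differs from $1/\phi(\pm\Psi(t_j))$ by $O_\eta(1)$. Its reciprocal is thus $\phi+O_\eta(|\phi|^2)$, evaluated at $\pm\Psi(t_j)$. Both $\phi$ and $|\phi|^2$ have total variation $O(1)$, and $t_j-t_{j-1}=O(1)$. Comparing Riemann sums with integrals, and using $\int|\phi|^2\rho\le\pi$, we find that the double sum in \eqref{eq:mu} is $\int_\real\phi\rho+O_\eta(1)$. Finally,
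\begin{align*}
\Big|\int_\real\phi\rho\Big|&\le\pi+\int_0^\infty\frac{|\rho(\omega+y)-\rho(\omega-y)|}{y}\dd y\\
&\le\pi+1/\eta+2.
\end{align*}
Here we used the Lipschitz constant $1/(2\eta t_J)$ of $\rho$ for $y\le t_J$, and $\int_\real\rho=2t_J$ for $y>t_J$. This proves the claim.

\emph{Step 4: energy of one channel.} Diagonalize the blocks of $A_{22}$ in one channel of \eqref{eq:cascade}, and write $x_1,r$ for the scalar components of that channel. This gives modes $\dot y_p=\lambda_py_p+\tilde v_px_1$, $p\ge1$, with $|\tilde v_p|\asymp\eta\sqrt{\alpha/L}$. Put
$$b_p:=\frac{\tilde v_p}{\lambda_p+\alpha},\qquad z_p:=y_p+b_px_1,$$
and $z_0:=x_1$, $\lambda_0:=-\alpha$, $b_0:=1$. Then $\dot z_p=\lambda_pz_p+b_pr$ for all $p\ge0$. For $p\ge1$ we have $|b_p|\asymp\eta/\sqrt q$. A channel has at most $q$ such modes, so the map from its state to $z$ has norm $O(1)$.

The $\lambda_p$ are distinct and the $b_p$ are nonzero, so the channel is controllable. Apply \eqref{eq:riccati} and \eqref{eq:det} to it. By \eqref{eq:riccati}, its inverse Gramian is the observability Gramian of an output $\sum_pc_pz_p$. Hence the least energy of an input $r$ that reaches $z$ is
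\begin{equation}\label{eq:energy}
\int_0^\infty\Big|\sum_pc_pz_pe^{\lambda_pt}\Big|^2\dd t.
\end{equation}
By \eqref{eq:det},
$$1-\sum_p\frac{c_pb_p}{s-\lambda_p}=\prod_p\frac{s+\bar\lambda_p}{s-\lambda_p}.$$
Taking residues gives $|c_pb_p|=2|\re[\lambda_p]|\,\Lambda_p$, where
$$\Lambda_p^2=\prod_{l\ne p}\Big(1+\frac{4\,\re[\lambda_p]\,\re[\lambda_l]}{|\lambda_p-\lambda_l|^2}\Big).$$
We show that
\begin{equation}\label{eq:blaschke}
\log\Lambda_p^2\le(1+O(\eta))L\qquad\text{for all }p\ge0.
\end{equation}

Group the modes $p\ge1$ by the sign of their frequency and the value of $\ell_j$, with a single index forming its own group. Within a group, the decay rates lie in some interval $[\gamma,(1+\eta)\gamma]$, and the frequencies are $4\pi\gamma/L$ apart or more. With $h:=(1+\eta)L/2$, the group of $p$ therefore contributes to $\Lambda_p^2$ at most
$$\prod_{l\ge1}\Big(1+\frac{h^2}{\pi^2l^2}\Big)^2=\Big(\frac{\sinh h}h\Big)^2\le e^{(1+\eta)L}.$$
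The other groups contribute to $\log\Lambda_p^2$ at most
$$8\sum_{l\ge0}\Big(\frac1\eta+\frac{4\pi l}{\kappa L}\Big)^{-2}=O(\eta L),$$
and $\lambda_0$ contributes $O(1)$. This proves \eqref{eq:blaschke} for $p\ge1$. For $p=0$, \eqref{eq:spacing} gives
\begin{align*}
\log\Lambda_0^2&\le O(1)+2\sum_j\frac{4\alpha\gamma_j}{(\alpha-1)^2+\xi_j^2}\\
&\le O(1)+\frac{2\alpha L}\pi\int_0^\infty\frac{\dd\xi}{(\alpha-1)^2+\xi^2}.
\end{align*}
The last term equals $\alpha L/(\alpha-1)$, so \eqref{eq:blaschke} holds again.

The functions $e^{\lambda_pt}$, $p\ge1$, have a Gram matrix of norm $O(L)$ in $L^2(0,\infty)$. By duality, this says that $\sum_p|\hat f(-\lambda_p)|^2=O(L)\|f\|^2$ for the Laplace transform $\hat f$ of any $f\in L^2(0,\infty)$. To see it, apply the mean value inequality on the discs of radius $1/(2\kappa)$ around the points $-\lambda_p$. By \eqref{eq:spacing} these discs overlap $O(L)$ times. They lie in the strip $0<\re[s]<2$, where the area integral of $|\hat f|^2$ is at most $4\pi\|f\|^2$.

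The remaining function $e^{-\alpha t}$ has squared norm $1/(2\alpha)$. Hence \eqref{eq:energy} is at most
$$O_\eta(qL+\alpha)\,e^{(1+O(\eta))L}\|z\|^2.$$
Summing over the channels and using Step 3, we get
$$\En(S)\le O_\eta(qL)\,e^{(1+O(\eta))L}\le e^{(1+c\eta)L}E_\infty$$
for large $L$, where $c$ depends only on $\kappa$. To conclude, run the construction with $L/(1+c\eta)$ in place of $L$. This changes \eqref{eq:targets} by factors $1+O(\eta)$.
\end{proof}

When $\Sigma_w=\sigma^2I$, the optimum can be read directly from the eigenvalues $s_1\ge\dots\ge s_n$ of the FC:
\begin{equation*}
\bar e=\frac{2\pi^2\sigma^2}{m^2L^2}\sum_{k=1}^ns_k\Big(\frac1{s_1}+\dots+\frac1{s_k}\Big)^2.
\end{equation*}
It does not involve the position of the driver nodes, which enters only through $E_\infty$. The networks that attain it have a hierarchy of time scales, in which directions of higher variance oscillate more slowly.

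The theorem also yields a trade-off for every $S$, small or large.

\begin{corollary}{\em\bfseries(Energy versus entropy production)}\label{cor:tradeoff}
There is $c>0$, depending only on $\kappa$, such that for all $\kappa$-conditioned data and all $S$,
$$1+\log\frac{\En(S)}{E_\infty}\ge\frac{c\,n/m}{\sqrt{1+\ep(S)/R}}.$$
\end{corollary}\smallskip
\begin{proof}
Assume $\En(S)<\infty$. Take $M\ge1$ from Theorem~\ref{thm:entropy} with $\varepsilon=1/2$, and let $L:=\max\{M,\log(\En(S)/E_\infty)\}$. Either $L>q/M$, or $\ep(S)\ge\bar e/2\asymp Rq^2/L^2$. In both cases the claim follows from $L\le M(1+\log(\En(S)/E_\infty))$.
\end{proof}

Thus, with bounded $\kappa$ and $\ep(S)=O(R)$, that is, with bounded entropy production per node, the control energy is exponential in $n/m$. No amount of non-normality avoids this.

\section{Role of $S$ in the optimal control energy of \eqref{eq:model}}

We now fix the size of $S$ and study
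\begin{equation*}
E_\star(\Omega):=\inf\{\En(S)\,:\,\|K\|\le\Omega\}.
\end{equation*}
Example~\ref{ex:ring} and Theorem~\ref{thm:bound} show that $C(\Omega,E_\star(\Omega))$ is close to $R$ when $D=\gamma I$, $m=1$, and $\Omega\gg\gamma$. This persists for general covariances and inputs, under a weaker conditioning assumption than before.

\begin{theorem}{\em\bfseries(Shannon--Hartley law)}\label{thm:shannon}
For every $\varepsilon\in(0,1)$ and $\kappa\ge1$ there is $M$ with the following property. If $d_n\le\kappa R/n$, $\cond(G)\le\kappa$, $n\ge Mm$, and $\Omega\ge Md_n$, then
\begin{equation*}
(1-\varepsilon)R\le C\big(\Omega,E_\star(\Omega)\big)\le(1+\varepsilon)R.
\end{equation*}
\end{theorem}\smallskip
\begin{proof}
Let $\|K\|\le\Omega$ and $\Omega\ge d_n/\eta^3$. Since $N(\Omega)=R$ and $C(a,E)/a$ decreases in $a$, Theorem~\ref{thm:bound} gives
$$(1-\eta)^3R\le(1+\eta)\,C(\Omega,\En(S)).$$
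This proves the left inequality.

For the right one, replace $D$ by $D+\varepsilon R/n$. This can only decrease the Gramian, it multiplies $R$ by $1+\varepsilon$, and it makes the data $(\kappa+1)/\varepsilon$-conditioned. After renaming $\varepsilon$ and $\kappa$, we may thus assume $\kappa$-conditioned data. Define $E$ by $C(\Omega,E)=R$. It suffices to find $K$ with
\begin{equation}\label{eq:goal}
\|K\|\le(1+\varepsilon)\Omega,\qquad\En(S)\le(1+\varepsilon)E.
\end{equation}
Indeed, applying this with $\Omega/(1+\varepsilon)$ in place of $\Omega$ gives the result, by homogeneity of $C$. Put $L:=2\pi R/(m\Omega)$.

\emph{Large $L$.} By \eqref{eq:Cjensen}, $E\ge E_\infty(e^L-1)/L$. Apply point 2) of Theorem~\ref{thm:entropy} with tolerance $\varepsilon/3$ and exponent $(1-\varepsilon/3)L$. Its hypotheses hold when $L$ and $\Omega$ are large, because $L\le2\pi q/\Omega$. We get $\|K\|\le(1+\varepsilon)\Omega$ and $\En(S)\le e^{(1-\varepsilon/3)L}E_\infty$. This gives \eqref{eq:goal} for all $L\ge L_\star$, where $L_\star$ depends only on $\varepsilon,\kappa$.

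\emph{Bounded $L$, Step 1: rings.} Let $L\le L_\star$, and allow constants to depend on $L_\star$. We fix a small $\eta$, then a large integer $p$, and then take $q$ and $\Omega$ large.

By orthogonal changes of basis, assume that $G$ is diagonal with entries $g_i$. Put $L_i:=\log(1+\pi Eg_i/\Omega)$. Then $\sum_iL_i=mL$, and concavity gives $L/\kappa\le L_i\le\kappa L$. Choose integers $n_i$ with sum $n$ and $|n_i-qL_i/L|<1$. For large $q$, all of them exceed $p$.

Let $d'$ be the mean eigenvalue of $D_{22}$. Then $|d'-R/n|\le1/q$. The eigenvalues of $D_{22}-d'$ lie in $[-1,1]$ and sum to zero. Order them so that all partial sums lie in $[-1,1]$, by always appending a term whose sign is opposite to that of the current sum. Cut this list into consecutive pieces of lengths $n_i-1$.

Ring $i$ consists of the $i$-th input direction, in position $0$, followed by the eigenvectors of the $i$-th piece. Let $K_0$ be the direct sum of the matrices of Example~\ref{ex:ring} on these rings. Let $W_0$ be the Gramian of $(K_0-\gamma,B)$, where $\gamma:=(1+\eta)R/n$. The period of ring $i$ is $T_i=\pi n_i/\Omega$, so
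$$2\gamma T_i=(1+\eta)Ln_i/q=(1+O(\eta))L_i.$$
Since $\pi g_i/\Omega=(e^{L_i}-1)/E$ and $L_i=O(1)$, inequality \eqref{eq:ring} gives
\begin{equation}\label{eq:W0}
(1-O(\eta))\,I\preceq E\,W_0\preceq O(1)\,I.
\end{equation}

\emph{Step 2: averaging the damping.} Let $\Pi$ be the orthogonal projector on the range of $B$, and set $\Pi^\perp:=I-\Pi$, $\Delta:=D-d'$, and $Z:=e^{\pi K_0/\Omega}$. Then
$$\Delta=\Pi^\perp\Delta\Pi^\perp+\Pi X+X^\top\Pi,$$
where $X:=\Delta(I-\Pi/2)$ has norm at most $1$.

The first term is diagonal. Its entries on $p$ cyclically consecutive positions of a ring have a sum of modulus at most $4$, since they form at most two runs of the list. The matrices $Z^k\Pi XZ^{-k}$, $0\le k<p$, have mutually orthogonal ranges, so their sum has norm at most $\sqrt p$. Hence
$$\Big\|\frac1p\sum_{k=0}^{p-1}Z^k\Delta Z^{-k}\Big\|\le\frac6{\sqrt p}.$$
Put $\tau:=\pi p/\Omega$ and $\Delta(t):=e^{K_0t}\Delta e^{-K_0t}$. The average $\bar\Delta$ of $\Delta(t)$ over $[0,\tau]$ then also has norm at most $6/\sqrt p$. Define the symmetric matrix
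$$Y:=-\int_0^\tau(1-t/\tau)\,\Delta(t)\dd t.$$
We have $\|Y\|\le\tau/2$, and integration by parts gives $[K_0,Y]=\Delta-\bar\Delta$.

\emph{Step 3: choice of $K$.} Let
$$Y':=Y+\Pi Y\Pi^\perp-\Pi^\perp Y\Pi,\qquad U:=I+Y'.$$
Then $\|Y'\|\le\tau$, the difference $Y'-Y$ is skew-symmetric, and $U$ maps the range of $B$ onto itself. From $UK_0U^{-1}=K_0-[K_0,Y']U^{-1}$ we see that the symmetric part of $UK_0U^{-1}$ is
$$-[K_0,Y]+O(\Omega\tau^2)=-\Delta+\bar\Delta+O(p^2/\Omega).$$
Let $K$ be the skew-symmetric part of $UK_0U^{-1}$. Then $\|K\|\le(1+O(\tau))\Omega$, and $A=K-\Delta-d'$ satisfies
$$\tilde A:=U^{-1}AU=K_0-R/n+F,$$
with $F=O(p^{-1/2}+p^2/\Omega+1/q)$. Our choice of parameters makes $F$ and $\tau$ arbitrarily small compared with $\eta$. So \eqref{eq:W0} gives
$$\tilde AW_0+W_0\tilde A^\top+BB^\top=\frac{2\eta R}nW_0+FW_0+W_0F^\top\succeq0.$$
Since $\tilde A$ is Hurwitz stable, the Gramian of $(\tilde A,B)$ is at least $W_0$.

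Finally, $\tilde B:=U^{-1}B$ has the same range as $B$ and differs from it by $O(\tau)$. As $G\succeq I/\kappa$, this implies $\tilde B\tilde B^\top\succeq(1-\eta)BB^\top$. The Gramian of $(\tilde A,\tilde B)$ is $U^{-1}WU^{-\top}$, so
$$W\succeq(1-\eta)\,UW_0U^\top\succeq\frac{1-O(\eta)}E\,I.$$
This proves \eqref{eq:goal}.
\end{proof}

If $G=gI$, as is always the case for one input, the law can be solved for the energy:
\begin{equation*}
E_\star(\Omega)=\frac\Omega{\pi g}\Big[\exp\Big(\frac{2\pi(1+\theta)R}{m\Omega}\Big)-1\Big],\qquad|\theta|\le\varepsilon.
\end{equation*}
The transition from exponential energy to the floor takes place at $\Omega\asymp R/m$. When $m\Omega/R$ is bounded below, the formula gives the energy itself up to a factor $1+O(\varepsilon)$, and not only its exponent. The assumption $d_n\le\kappa R/n$ allows ill-conditioned FCs. For instance, if $\Sigma_w=\sigma^2I$ and the eigenvalues of $\Sigma$ are proportional to $k^{-\beta}$, it holds with $\kappa=1+\beta$.

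Combining the results gives the cost of nearly optimal controllability.

\begin{corollary}{\em\bfseries(Cost of reaching the floor)}
Fix $\kappa\ge1$ and $\Gamma>1$. For $\kappa$-conditioned data with $n/m$ large enough, the least entropy production among all $S$ with $\En(S)\le\Gamma E_\infty$ has order $R\,(n/m)^2$, with constants depending only on $\kappa$ and $\Gamma$.
\end{corollary}\smallskip
\begin{proof}
The lower bound follows from Corollary~\ref{cor:tradeoff}. For the upper bound, take $\Omega=cR/m$. The inequality $\log(1+y)\ge y-y^2/2$ gives $C(\Omega,\Gamma E_\infty)\ge\Gamma R\,(1-\pi\kappa\Gamma/c)$. For large $c$ and small $\varepsilon$ this exceeds $(1+\varepsilon)R$, so $E_\star(\Omega)<\Gamma E_\infty$ by Theorem~\ref{thm:shannon}. Any $S$ of size at most $\Omega$ has $\ep(S)\le n\Omega^2/d_1$, which is of order $Rq^2$.
\end{proof}

\section{Concluding remarks}

The FC and the noise covariance fix the total decay rate of a linear network, while $S$ sets the bandwidth over which this rate is spread. For well-conditioned networks with few inputs and large $S$, the best control energy is the one at which the capacity of that band matches the decay rate. The bandwidth has a thermodynamic cost. With relaxation rates of order one, an energy within a constant factor of the floor requires entropy production of order $n^3/m^2$.

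Our lower bounds apply to sparse networks as well, but the networks that attain them are in general dense. It remains open how much is lost when $A$ must respect a given anatomical graph. It also remains to find the exact energy when $S$ is comparable to the relaxation rates, and the sharp constant for the entropy production when $L$ is bounded.

\end{document}
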